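\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\ind}{{\bf 1}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\beff}{\beta_{\rm eff}}
\newcommand{\Var}{{\rm TV}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\head}[1]{\par\bigskip\noindent{\em #1}\par\medskip\noindent}
\newcommand{\prf}{\par\medskip\noindent{\em Proof.} }
\begin{document}

\title{\Large\bf Large Gap Probabilities for Circular Ensembles \\
in Transition to the Unitary Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\bf Abstract
\end{center}
\noindent
Dyson's Brownian motion carries the circular orthogonal and symplectic
ensembles to the circular unitary ensemble. We determine the probability
that a long interval of $s$ mean spacings contains no eigenphase at the
unfolded time $T$. In the limit of large even matrix size its logarithm is
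$-\pi^2s^2\beff(y)/16+O(s\log s)$, uniformly in $T>0$. Here
$y=\sqrt2\,\pi T/s$, and $\beff(y)$ equals
$1+\frac98y^{2/3}-\frac14y^2$ for $y\le1$ and $2-\frac18y^{-2}$ for
$y\ge1$. Dyson's large gap exponent therefore passes between its two
classical values through a third order phase transition. At every fixed
$T>0$ the expansion has a term of order $s^{4/3}$, which is absent for the
classical ensembles. The same law holds for a Haar distributed special
orthogonal initial matrix when the interval is centred at the eigenphase
$0$. It also gives the probability that the same interval is empty at two
times in the stationary unitary dynamics.

\bigskip
\noindent
{\it PACS}: 05.40.-a; 05.45.Mt; 02.50.Ey

\medskip
\noindent
{\it KEYWORDS}: random matrix; Brownian motion model; gap probability;
third order transition

\newpage
\section{Introduction}

In Dyson's model for the gradual loss of time reversal symmetry
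\cite{DYB}, the eigenphases $\theta_1,\dots,\theta_N$ of a unitary matrix
diffuse according to
\begin{equation}
\frac{\partial p}{\partial\tau}=\sum_{j=1}^N\frac{\partial}{\partial\theta_j}
\left(\frac{\partial W}{\partial\theta_j}
+\frac12\frac{\partial}{\partial\theta_j}\right)p,
\qquad W=-\sum_{j<l}\log|\ee^{i\theta_j}-\ee^{i\theta_l}|.
\end{equation}
The equilibrium is the circular unitary ensemble (CUE). Throughout this
paper $N=2n$ is even, and we use the unfolded variables
\begin{equation}
x=\frac{N\theta}{2\pi}\in[-n,n],\qquad T=\left(\frac{N}{2\pi}\right)^2\tau ,
\end{equation}
in which the mean spacing is $1$.

The model is equivalent to free fermions. Let
$G_t=\exp(\frac t2\partial_x^2)$ be the heat semigroup on antiperiodic
functions, $f(x+N)=-f(x)$. Its $N$ lowest modes are
\begin{equation}
e_j(x)=\sqrt{2/n}\,\cos\kappa_jx,\quad o_j(x)=\sqrt{2/n}\,\sin\kappa_jx,\quad
\kappa_j=\frac{\pi(j-\frac12)}{n},\quad 1\le j\le n .
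\end{equation}
Their determinant is proportional to
$\Delta(x)\propto\prod_{j>l}\sin(\pi(x_j-x_l)/N)$, which we normalize so
that $\Delta^2$ is the CUE density of the ordered points. With
${\cal E}=\frac12\sum_j\kappa_j^2$, the transition density from $x$ to $x'$ is
\begin{equation}
\ee^{2{\cal E}T}\,\frac{\Delta(x')}{\Delta(x)}\,
\det[G_T(x_j,x_l')]_{j,l=1,\dots,N}.
\label{GREEN}
\end{equation}
When some of the $x_j$ coincide it is defined by continuity.

We consider the three initial conditions of Nagao and Forrester \cite{NF},
with their weight function set equal to $1$.
\begin{itemize}
\item[(1)] The circular orthogonal ensemble. The density is proportional to
$\prod_{j<l}^N|\ee^{i\theta_j}-\ee^{i\theta_l}|$.
\item[(2)] The circular symplectic ensemble. There are $n$ double points,
with density proportional to $\prod_{j<l}^n|\ee^{i\theta_j}-\ee^{i\theta_l}|^4$.
\item[(3)] Haar measure on $SO(N)$. The points are
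$\pm\theta_1,\dots,\pm\theta_n$, with density proportional to
$\prod_{j<l}^n(\cos\theta_j-\cos\theta_l)^2$.
\end{itemize}
For these three cases let $E_1,E_2,E_3$ be the probabilities that
$[-s/2,s/2]$ contains no particle at time $T$. For the process started from
the CUE, let $D$ be the probability that this interval is empty at both of
the times $0$ and $2T$.

The behaviour of gap probabilities for large $s$ is one of the oldest
questions about random matrices. For the ensemble of index $\beta$, Dyson
\cite{DYC} predicted the leading term $-\beta\pi^2s^2/16$ of the logarithm.
The next terms are of order $s$, $\log s$ and $1$. For $\beta=1,2,4$ they
were found in \cite{DCM,DY76}, and rigorous results are due to Widom,
Krasovsky and Ehrhardt, among others \cite{WID,KRA,EHR}. Valk\'o and Vir\'ag
\cite{VV} treated all $\beta>0$. In our units these results give the leading
term $-\pi^2s^2/16$ at $T=0$ in all three cases, and $-\pi^2s^2/8$ at
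$T=\infty$.

Between these limits, the correlation functions were evaluated by Pandey and
Mehta \cite{PM,MP} for Gaussian matrices, by Pandey and Shukla \cite{PS} on
the circle, and by Nagao and Forrester \cite{NF} at any number of times.
Universality and counting fluctuations in the transition are studied in the
recent papers \cite{UMP,CAM}. Mehta and Pandey \cite{MPS} expressed the
spacing distributions by Fredholm determinants, and differential equations
for gaps at several times in the stationary process were derived in
\cite{TW,AVM}. To our knowledge, even the leading large gap term has not
been obtained from these formulas.

The purpose of this paper is to find the large gap law along the whole
transition. It is stated in Section 2, where we also bound $E_1,E_2,E_3$
between two Gram determinants. In Section 3 we solve the hydrodynamic problem
attached to these determinants, and in Section 4 we turn the solution into
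matching upper and lower bounds. The hydrodynamic description of Dyson's
model comes from Matytsin \cite{MAT} and was justified on the macroscopic
scale in \cite{GZ,GUI}. Abanov \cite{ABA} found the flow that opens a single
gap in equilibrium, which is the limit $T\to\infty$ of ours. Related uses of
the complex Burgers equation appear in \cite{KO}, and a third order
transition caused by merging frozen regions appears in \cite{PGA}.

\section{Gap Probabilities}

\subsection{The Asymptotic Formula}

Let us put
\begin{equation}
y=\frac{\sqrt2\,\pi T}{s},\qquad
\beff(y)=\begin{cases}
1+\dfrac98\,y^{2/3}-\dfrac14\,y^2, & 0<y\le1,\\[3mm]
2-\dfrac{1}{8y^2}, & y\ge1 .
\end{cases}
\end{equation}
The letter $C$ always denotes an absolute constant, whose value may change.

\head{Theorem 1}
There is a constant $C$ with the following property. Let $T>0$ and $s\ge C$,
and let $E$ be any one of $E_1$, $E_2$, $E_3$, $\sqrt D$. Then, along even $N$,
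\begin{equation}
\limsup_{N\to\infty}\left|\log E+\frac{\pi^2s^2}{16}\beff(y)\right|
\le Cs\log s .
\label{MAIN}
\end{equation}
Moreover, for every even $N\ge Cs$,
\begin{equation}
\left|\log E+\frac{\pi^2s^2}{16}\beff(y)\right|
\le C\left(s^{4/3}+\frac{s^4}{N^2}\right).
\label{FINITE}
\end{equation}

\medskip
The function $\beff$ increases from $1$ to $2$. At $y=1$ both branches have
the value $15/8$, the first derivative $1/4$ and the second derivative
$-3/4$. The third derivative jumps from $1/3$ to $3$, so there is a third
order transition at $s=\sqrt2\,\pi T$.

If $T>0$ is fixed, and first $N$ and then $s$ tend to infinity,
(\ref{MAIN}) becomes
\begin{equation}
\log E=-\frac{\pi^2}{16}s^2-\frac{9\pi^2}{128}(2\pi^2T^2)^{1/3}s^{4/3}
+O(s\log s).
\label{FIXED}
\end{equation}
Thus no finite value of $T$ changes the leading term. On the other hand,
every $T>0$ produces a correction that is larger than Dyson's linear term.
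The proof of {\em Theorem 1} is completed in Section 4.3.

\subsection{Even and Odd Determinants}

Write $R=s/2$, and let $\ind$ be the indicator function of $R<|x|\le n$.
For functions of several variables, $\ind$ means the product of these
indicators. The bracket $\langle\cdot,\cdot\rangle$ is the inner product on
$(0,n)$. On even functions $G_t$ is the semigroup of Brownian motion
reflected at $0$ and killed at $n$. On odd functions the roles of the two
ends are exchanged. We define
\begin{equation}
D_+=\ee^{2{\cal E}T}\det[\langle\ind e_i,G_{2T}\ind e_j\rangle],\qquad
D_-=\ee^{2{\cal E}T}\det[\langle\ind o_i,G_{2T}\ind o_j\rangle],
\end{equation}
where $i,j=1,\dots,n$. At $T=0$ there are the classical relations $E_1=D_+$
and $E_2=(D_++D_-)/2$ \cite{MEHTA}. The next theorem is what we need of them
at positive times.

\head{Theorem 2}
For $T>0$ and $0<R<n$ we have $D=D_+D_-$, and each of $E_1,E_2,E_3$ lies
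between $D_+$ and $D_-$, with $D_+\le D_-$.

\prf
Let $f_1,\dots,f_N$ be the list of all $e_j$ and $o_j$. By (\ref{GREEN}) and
Andr\'eief's identity, the probability of the gap for a given initial
configuration $x$ is
\begin{equation}
\gamma(x)=\ee^{2{\cal E}T}\,
\frac{\det[(G_T\ind f_i)(x_j)]}{\det[f_i(x_j)]}.
\label{GAMMA}
\end{equation}
The stationary process is reversible, so conditioning at the middle time
gives $D=\int\gamma^2\Delta^2$. This is a Gram determinant, which parity
splits into $D_+D_-$.

On $0<x_1<\dots<x_n<n$ put $\Delta_+=\pm\det[e_i(x_j)]$ and
$\Delta_-=\pm\det[o_i(x_j)]$. With $\theta=\pi x/n$ and
$\Delta_0\propto\prod_{j<l}(\cos\theta_j-\cos\theta_l)$ we have
\begin{equation}
\Delta_+\propto\Delta_0\prod_j\cos\frac{\theta_j}2,\qquad
\Delta_-\propto\Delta_0\prod_j\sin\frac{\theta_j}2 .
\label{DPM}
\end{equation}
We take all three functions positive and of norm $1$.

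\medskip\noindent
(1) Orthogonal initial condition

\smallskip\noindent
The initial density cancels the denominator of (\ref{GAMMA}). By de Bruijn's
formula \cite{DEB}, the remaining integral is a Pfaffian built on the kernel
${\rm sgn}(x-x')$. This kernel represents $2\partial^{-1}$ on antiperiodic
functions. It commutes with $G_T$ and reverses parity, so the Pfaffian
reduces to the determinant of its even--odd block. On $(0,n)$ we have
$-\kappa_j\partial^{-1}o_j=e_j$ and
\begin{equation}
-\kappa_j\partial^{-1}(\ind o_j)=\tilde e_j,\qquad
\tilde e_j(x)=e_j(\max(x,R)).
\end{equation}
Dividing by the normalization, we obtain
$E_1=\ee^{2{\cal E}T}\det[\langle\tilde e_i,G_{2T}\ind e_j\rangle]$.

\medskip\noindent
(2) Symplectic initial condition

\smallskip\noindent
The initial density is now proportional to $\det[f_i(x_j),f_i'(x_j)]$, the
confluent form of the denominator. De Bruijn's second formula gives a
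Pfaffian with $\partial$ in place of $\partial^{-1}$. Since
\begin{equation}
\kappa_j^{-1}\partial(\ind o_j)=\hat e_j,\qquad
\hat e_j=\ind e_j+\Big(\int_0^Re_j\Big)\delta_R ,
\end{equation}
we obtain $E_2=\ee^{2{\cal E}T}\det[\langle\ind e_i,G_{2T}\hat e_j\rangle]$.
An integration by parts also gives
$D_-=\ee^{2{\cal E}T}\det[\langle\tilde e_i,G_{2T}\hat e_j\rangle]$.

We apply Andr\'eief's identity on both sides of $G_{2T}$ in these four
determinants. Each becomes an integral over two ordered configurations, with
the determinant of the even heat kernel in the middle. That determinant is
nonnegative by the Karlin--McGregor theorem \cite{KM}. The family $\ind e_j$
contributes $\ind\Delta_+$. The family $\tilde e_j$ contributes
\[
\Delta_+(\max(x_1,R),\dots,\max(x_n,R))\ge\ind\Delta_+(x).
\]
The family $\hat e_j$ contributes $\ind\Delta_+$ plus the nonnegative measure
\[
\delta_R(x_1)\prod_{j\ge2}\ind(x_j)\int_0^R\Delta_+(x,x_2,\dots,x_n)\,\dd x .
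\]
Hence $D_+\le E_1\le D_-$ and $D_+\le E_2\le D_-$.

\medskip\noindent
(3) Special orthogonal initial condition

\smallskip\noindent
For $\alpha\in\{+,0,-\}$ let $Y^\alpha$ be the $n$ particle diffusion with
drift $\nabla\log\Delta_\alpha$, reflected at the ends of $(0,n)$ where
$\Delta_\alpha$ does not vanish. It is the ground state transform of killed
Brownian motion, so it avoids the zeros of $\Delta_\alpha$ and its law
converges to $\Delta_\alpha^2$. Let $\gamma_\pm(x)$ be the probability that
$Y^\pm_1(T)>R$ when $Y^\pm(0)=x$. At a symmetric configuration,
(\ref{GAMMA}) factorizes by parity into $\gamma_+\gamma_-$. Therefore
\begin{equation}
E_3=\int\gamma_+\gamma_-\Delta_0^2,\qquad D_\pm=\int\gamma_\pm^2\Delta_\pm^2 .
\label{E3}
\end{equation}

We have $\partial_j\partial_l\log\Delta_0\ge0$ for $j\ne l$. By (\ref{DPM})
the additional one-body drifts are proportional to $-\tan(\theta/2)$, $0$ and
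$\cot(\theta/2)$. They are nonincreasing in $\theta$, and they increase in
the order $+,0,-$. Drive two of the diffusions, $Y$ and $Y'$, by the same
noise, with the index of $Y$ not later than that of $Y'$ in this order.
Reflection terms cannot increase $\sum_j(Y_j-Y_j')_+^2$, and Gronwall's
inequality for this sum shows that the coordinatewise order $Y\le Y'$ is
preserved. Thus $\gamma_\pm$ are increasing and $\gamma_+\le\gamma_-$.
Letting the time tend to infinity, we also see that
$\Delta_+^2,\Delta_0^2,\Delta_-^2$ increase stochastically. Then (\ref{E3})
gives $D_+\le E_3\le D_-$. \hfill$\Box$

\section{The Flow that Opens the Gap}

A flow with density $\rho(x,t)$ and velocity $v(x,t)$ is assigned the action
density
\begin{equation}
L=\frac12\rho v^2+\frac{\pi^2}{6}(\rho^3-3\rho+2)\ge0 .
\end{equation}
The Euler--Lagrange equations say that $k=v+i\pi\rho$ satisfies
$k_t+kk_x=0$. We look for a solution on the quadrant $x,t\ge0$ such that
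$\rho=0$ on the gap at $t=T$, $\rho v=0$ on both axes, and $k\to i\pi$ at
infinity. This serves only as motivation. Section 4 uses nothing but the
properties proved below.

Let $m>0$ and $b=\sqrt{\pi^2+m^2}$. For $u$ in the closed upper half plane,
with principal square roots, put
\begin{equation}
k=\sqrt{u-b}\,\sqrt{u+b},\qquad\text{so that}\qquad k^2+\pi^2=(u-m)(u+m).
\label{KU}
\end{equation}
This maps $\im u>0$ conformally onto the upper half plane slit along
$[0,ib]$. Given a function $g(u)$, we define a real point $Z(u)=(x,t)$ and a
function $f$ by
\begin{equation}
x-kt=g,\qquad f=g+Tk-R .
\label{HOD}
\end{equation}
In particular $t=-\im g/\im k$. We shall choose $m$ and $g$ so that the
following hold, with positive numbers $c$ and $A$.
\begin{itemize}
\item[(a)] The function $f$ continues analytically to $|k|\ge2b$, is real
there for real $k$, and satisfies $f=-ck^{-2}+O(k^{-3})$. The function
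$g\sqrt{u+m}$ is analytic and positive at $u=-m$, and $g^2(k-i\pi)\to iA$ at
that point.
\item[(b)] $|f|\le CR\,(1+|k|)^{-2}\max(1,|k-i\pi|^{-1/2})$.
\item[(c)] $Z$ extends continuously to real $u\ne-m$ and to $u=\infty$, with
$Z(\infty)=(R,T)$. As $u$ runs from $-m$ to $+\infty$ and then from $-\infty$
to $-m$, the point $Z(u)$ runs once along the boundary of
\[
\Omega=\{(x,t):t>0,\ x>a(t)\},
\]
first along $t=0$ and then along $x=a(t)$. Here $a\ge0$ is continuous and
$a(T)=R$. The arcs on which $t>0$ and $a(t)>0$ correspond to $|u|>b$. On them
$a'=k$ and $a''>0$ for $t\ne T$. On the rest of the boundary $\re k=0$.
\end{itemize}

Two remarks shorten the verification. First, by (a) and the maximum principle
for $k^2f$, it suffices to prove (b) for $|k|\le2b$. Second, in both cases
below $g$ is a real analytic function of $k$ near every real $u$ with
$|u|\ge b$, and $g(-b)=0$. So $Z$ is continuous at these points, and along
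the two rays $t=-\dd g/\dd k$ and $\dd x=k\,\dd t$. Since $k$ increases with
$u$ on both rays, (c) reduces to the monotonicity of $x$ or $t$ on each piece
of the boundary.

\subsection{The Case $y>1$}

We take
\begin{equation}
m=\frac{R}{2T}=\frac{\pi}{\sqrt8\,y},\qquad
r=\frac{\sqrt{u-3m}}{\sqrt{u+m}},\qquad g=-Tkr .
\end{equation}
Then $3m<b<4$. From $r=1-2m/u-2m^3/u^3+O(u^{-4})$ and (\ref{KU}) we find (a),
with
\begin{equation}
c=\tfrac12R(\pi^2-m^2),\qquad A=\pi R^2 .
\label{CA1}
\end{equation}
Since $\re r\ge0$,
\begin{equation}
|r-1|\le\min(|r^2-1|,|r^2-1|^{1/2}).
\label{RMIN}
\end{equation}
Here $|r^2-1|=4m/|u+m|$. Use the first bound when $|u+m|\ge m$, and the
second one otherwise. This gives $|r-1|\le7m|k^2+\pi^2|^{-1/2}$, and (b)
follows from $f=-Tk(r-1)-R$.

For $-m<u<3m$ we have $t=0$, $x>0$ and
\[
x^2=T^2\,\frac{(b^2-u^2)(3m-u)}{u+m}.
\]
This decreases from $\infty$ to $0$. Indeed, for $u\ge0$ every factor
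decreases, and for $u<0$ we have $2|u|/(b^2-u^2)<1/(4m)<1/(u+m)$.
For $3m<u<b$ and for $-b<u<-m$ we have $x=0$, and $t=Tr$ increases with $u$.
For $|u|>b$, with $Q=u^3-3m^2u-2mb^2$,
\begin{equation}
t=\frac{TQ}{u(u+m)^2r},\qquad
\frac{\dd\log t}{\dd u}
=\frac{6m\,[(b^2-2m^2)u^2-2mb^2u-m^2b^2]}{Q\,u(u+m)(u-3m)} .
\end{equation}
On these rays $Q$ has the sign of $u$. The quadratic in brackets is negative
at $0$ and equals $b^2(b\mp3m)(b\pm m)>0$ at $u=\pm b$. Hence $t$ is positive
and increasing, and (c) holds. In this case $a(t)=0$ for small $t$, so the
empty region does not reach the initial time.

\subsection{The Case $y\le1$}

Put $q=\frac12y^{2/3}$, $\delta=\pi\sqrt q$ and $\sigma=\pi/\sqrt q$. Then
$R/T=\sigma^2/(4\delta)$. We take
\begin{equation}
m=\frac{\sigma-\delta}2,\quad u_0=\frac RT+\frac\delta2,\quad
r=\frac{\sqrt{u+b}}{\sqrt{u+m}},\quad g=T(u_0-u)r .
\end{equation}
Here $b=(\sigma+\delta)/2$ and $u_0-b=(1-2q)R/T\ge0$. The expansion
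\[
r=1+\frac{\delta}{2u}+\frac{\delta^2-2\delta\sigma}{8u^2}
+\frac{2\delta\sigma^2-2\delta^2\sigma+\delta^3}{16u^3}+O(u^{-4})
\]
and (\ref{KU}) give (a), with
\begin{equation}
c=\frac{\pi^2R}{8}(2+3q),\qquad A=\frac{\pi R^2}{2}(1-q)(1+2q)^2 .
\label{CA2}
\end{equation}
For $|k|\le2b$ we have $|u|\le3b$, and hence
$|r^2-1|=\delta|u-m|/|k^2+\pi^2|\le4\pi^2/|k^2+\pi^2|$. Also
$Tb\le4\pi^2R/b^2$. The inequality (\ref{RMIN}) still holds, and (b) follows
from
\[
f=R(r-1)+T[(\delta/2-u)r+k].
\]

For $-m<u<b$ we have $t=0$, and $x=g$ is a product of positive decreasing
factors. For $-b<u<-m$ we have $x=0$ and
$t=T(u_0-u)[(b-u)(-m-u)]^{-1/2}$. This increases because $u_0\ge b>-m$.
For $|u|>b$, with $Q=u^2+(\sigma-\delta/2)u+3\sigma^2/8>0$,
\begin{equation}
t=\frac{TkrQ}{u(u+b)(u+m)},\qquad
\frac{\dd\log t}{\dd u}
=\frac{3\sigma^2\,[(2\sigma+3\delta)u+2bm]}{16\,Q\,u(u-b)(u+m)} .
\end{equation}
Both expressions are positive on both rays, so (c) holds. Now
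\begin{equation}
a(0)=R(1-2q)\sqrt{1+q},
\end{equation}
and for $y<1$ the flow has a hole already at the initial time.

\subsection{Density and Velocity}

Let $d=\sqrt{x^2+(t-T)^2}$ and
\begin{equation}
w(t)=\min\left\{\Big(\frac{R}{|t-T|}\Big)^{2/3},\
\Big(\frac{R}{|t-T|}\Big)^{2}\right\}.
\end{equation}
We write $\Var$ for the total variation in $x$.

\head{Theorem 3}
The map $Z$ is a diffeomorphism of $\im u>0$ onto $\Omega$. The resulting
function $k=v+i\pi\rho$ of $(x,t)$ is continuous on
$\overline\Omega\setminus\{(R,T)\}$ and satisfies $k_t+kk_x=0$. Put $\rho=0$
on the rest of the quadrant. There is an absolute constant $C_0$ such that
every point of the quadrant with $d>C_0R$ lies in $\overline\Omega$ and
satisfies
\begin{equation}
|k-i\pi|\le CR^2/d^2 .
\label{DECAY}
\end{equation}
For each $t\ne T$, the functions $\rho$ and $v$ are monotone in $x$ on each
of at most $C$ intervals covering their domains, and
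\begin{equation}
\Var(\rho)+\Var(\rho^2)\le Cw(t).
\label{TV}
\end{equation}

\prf
Remove a small half disc around $u=-m$. By (a), $Z$ maps its rim close to a
large quarter ellipse in the quadrant. By (c), the degree of $Z$ at a point
$(x_0,t_0)\notin\partial\Omega$ is then $\pm1$ inside $\Omega$ and $0$
outside. The preimages of this point are the zeros of the holomorphic function
\[
g+kt_0-x_0=(x-x_0)-k(t-t_0).
\]
As $\im k>0$, a zero of multiplicity $l$ contributes $-l$ to the degree. So
there is exactly one zero, and it is simple, for a point of $\Omega$. There
is none for an exterior point. Zeros persist under perturbation, so there is
none for a point of $\partial\Omega$ either. This proves the first assertion,
and continuity up to the boundary follows by compactness. Differentiation of
(\ref{HOD}) gives $\dd x-k\,\dd t=(\dd g/\dd k+t)\,\dd k$, and hence
$k_t+kk_x=0$.

If $|k-i\pi|\le1$, then $d\le C|x-k(t-T)|=C|f+R|$, and (b) gives
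(\ref{DECAY}). Choose $C_0$ so that the right side of (\ref{DECAY}) is less
than $1/2$ for $d>C_0R$. The part of the quadrant with $d>C_0R$ is connected.
Within it, the points of $\overline\Omega$ with $|k-i\pi|\le1$ form a
nonempty set that is both open and closed. So this set is the whole part.

Next, $(t-T)\im k=-\im f$. By (b), $\rho\ge2$ implies $|t-T|\le CR/\rho^3$.
Together with (\ref{DECAY}) this gives $\sup_x|\rho^2-1|\le Cw(t)$.

Finally, $\rho$ and $v$ are semialgebraic functions of $(x,t,R,T)$. In a
semialgebraic family of functions of one variable, the number of intervals of
monotonicity is bounded uniformly in the parameters
\cite[Chapter 3]{VDD}. This gives the remaining assertions. \hfill$\Box$

\medskip
We introduce two real potentials $\varphi$ and $h$ on $\Omega$ by
\begin{equation}
\dd\Big(\varphi+\frac{\pi^2t}2+i\pi h\Big)=k\,\dd x-\frac{k^2}2\dd t
=k\,\dd f+\dd\Big(\frac{k^2(t-T)}2\Big).
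\label{POT}
\end{equation}
In other words,
\begin{equation}
h_x=\rho,\quad h_t=-\rho v,\quad \varphi_x=v,\quad
\varphi_t+\tfrac12\varphi_x^2=\tfrac{\pi^2}2(\rho^2-1).
\label{HJ}
\end{equation}
Let $\Gamma_K$ be the image of the semicircle $|k|=K$. For large $K$ it is a
small arc around $(R,T)$. By (a), on this arc $t-T=O(K^{-3})$ and
$x-R=O(K^{-2})$, and the angular derivatives obey the same bounds. So
(\ref{POT}) shows that $\varphi$ and $h$ are continuous at $(R,T)$, and that
their variation along $\Gamma_K$ tends to $0$.

By (c) we can fix the constants so that $\varphi=0$ on $t=0$ and $h=0$ on
$x=a(t)$. We put $h=0$ for $x<a(t)$. The gradients of $\varphi$ and $h-x$
are $O(R^2/d^2)$, and each of the two functions vanishes far out on one axis.
Therefore
\begin{equation}
|\varphi|+|h-x|\le CR^2/d\qquad(d>C_0R).
\label{DECAY2}
\end{equation}

\subsection{The Action}

\head{Theorem 4}
The action of the flow on the quadrant is
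\begin{equation}
{\cal S}=\int_0^\infty\!\!\int_0^\infty L\,\dd x\,\dd t
=\frac{\pi A}8+\frac{Rc}4=\frac{\pi^2R^2}{8}\beff(y).
\end{equation}

\prf
Put $M=\rho v^2-\frac{\pi^2}3(\rho^3-1)$. The imaginary part of
$(k^2/2)_t+(k^3/3)_x=0$ gives $(\rho v)_t+M_x=0$. With (\ref{HJ}) this
yields $L=J_t+I_x$, where
\[
J=\tfrac12\varphi\rho+\tfrac14x\rho v,\qquad
I=\tfrac12\varphi\rho v+\tfrac14xM-\tfrac{\pi^2}4(h-x).
\]
The identity also holds in the empty region, and $I,J$ are continuous except
at $(R,T)$. We apply Stokes' theorem to $I\,\dd t-J\,\dd x$ on the half strip
$x>0$, $0<t<t_1$, with the image of $|k|>K$ removed. The two axes and the end
$x=\infty$ contribute nothing.

By (a), $k-i\pi=iA(x-i\pi t)^{-2}+O(d^{-3})$ at infinity. Hence
$\varphi=A\pi t/(x^2+\pi^2t^2)+O(d^{-2})$, and the top side contributes
\[
\int_0^\infty J\,\dd x
=\int_0^\infty(\tfrac12\varphi+\tfrac14x\varphi_x)\,\dd x+o(1)
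\longrightarrow\frac{\pi A}8\qquad(t_1\to\infty).
\]

On the boundary of the removed set, the term $-\frac12\varphi\,\dd h$ and the
terms with bounded coefficients disappear as $K\to\infty$. What remains is
the integral over $\Gamma_K$ of
\[
-\frac{x}{4\pi}\,\im\Big(\frac{k^2}2\dd x-\frac{k^3}3\dd t\Big)
=-\frac{x}{4\pi}\,\im\Big(\frac{k^2}2\dd f+\dd\,\frac{k^3(t-T)}6\Big).
\]
The arc is traversed from $k=-K$ to $k=K$. The form in brackets has bounded
variation, so $x$ may be replaced by $R$. The quantity $k^3(t-T)$ is real at
both ends, and $\frac12k^2\dd f=(c+o(1))\,\dd k/k$. The limit is therefore
$Rc/4$.

It remains to substitute. Formula (\ref{CA1}) gives
$8{\cal S}/(\pi^2R^2)=2-m^2/\pi^2$, and (\ref{CA2}) gives $1+9q/4-2q^3$.
These are the two branches of $\beff$. \hfill$\Box$

\section{Estimates for the Determinants}

In this section $R$ is larger than a suitable absolute constant, and $X$
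satisfies $C_1R\le X\le n-2$ with a large absolute constant $C_1$. Let
$\chi$ be a fixed smooth function of $d/X$, with values in $[0,1]$, equal to
$1$ for $d\le X/2$ and to $0$ for $d\ge X$. We put $t_1=T+X+1$.

\subsection{Lower Bound}

We transport the Fermi sea along the flow. The trial determinants are those
of Harriman and Lieb \cite{HAR,LIEB}, and the inequality is a time dependent
form of the entropy bound of Donsker and Varadhan \cite{DV}.

\head{Theorem 5}
$\log D\ge-4{\cal S}-C(R+R^4/X^2)$.

\prf
Let $\bar h(x,t)$ be smooth and nondecreasing in $x$, and equal to $x$ near
$x=\pm n$ and at $t=t_1$. Put $\bar\rho=\bar h_x$ and
$\bar\rho\bar v=-\bar h_t$. Suppose that $\bar\rho(x,T)=0$ for $|x|\le R$.
We first show that
\begin{equation}
\tfrac12\log D\ge-\int_0^{t_1}\!\!\int_{-n}^n
\Big(L(\bar\rho,\bar v)+\frac{\bar\rho_x^2}{8\bar\rho}\Big)\dd x\,\dd t .
\label{TRIAL}
\end{equation}
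We may assume that the right side is finite.

The $N$ functions $(\bar\rho/N)^{1/2}\exp(\pm i\kappa_j\bar h)$ are
orthonormal on $(-n,n)$. The squared modulus of their determinant,
\[
P=\Delta(\bar h(x_1,t),\dots,\bar h(x_N,t))^2\prod_j\bar\rho(x_j,t),
\]
is a probability density on configurations, with one particle density
$\bar\rho$. It satisfies $P_t+{\rm div}(P{\bf v})=0$, where
${\bf v}=(\bar v(x_j,t))_j$. Put ${\bf u}=\nabla P/(2P)$. Adding the kinetic
energies of the $N$ functions, we find
\[
\tfrac12\int P|{\bf u}|^2\le\int\frac{\bar\rho_x^2}{8\bar\rho}\,\dd x
+\frac{\pi^2}6(1-N^{-2})\int\bar\rho^3\,\dd x .
\]
We have $2{\cal E}=\frac{\pi^2}6(1-N^{-2})N$ and $\int(\bar\rho-1)\,\dd x=0$.
Hence $\frac12\int P(|{\bf v}|^2+|{\bf u}|^2)-2{\cal E}$ is at most the inner
integral in (\ref{TRIAL}).

Let $\psi_t=\ee^{2{\cal E}(t-t_1)}|\Delta|$ for $t>T$. For $t<T$ multiply this
by the function $\gamma$ of (\ref{GAMMA}), taken at the time $T-t$. Away from
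collisions and from $t=T$ we have $\partial_t\psi=-\frac12\nabla^2\psi$.
Moreover $\psi_{T-0}=\ind\psi_{T+0}$ and
$\|\psi_0\|=\ee^{-2{\cal E}t_1}\sqrt D$. For $\epsilon>0$ put
\[
\ell=\log(\psi+\epsilon),\qquad F(t)=\int P\,(\ell-\tfrac12\log P).
\]
The function $F$ is continuous at $t=T$, because $\ind P=P$ at that time.
Since $P$ vanishes at collisions, integration by parts produces no boundary
terms, and
\[
F'=\int P\Big(({\bf v}+{\bf u})\cdot\nabla\ell-\tfrac12|\nabla\ell|^2
-{\bf v}\cdot{\bf u}\Big)\le\tfrac12\int P(|{\bf v}|^2+|{\bf u}|^2).
\]
To differentiate the entropy term, one adds a small constant to $P$ and
removes it by dominated convergence, with majorant $2P|{\bf v}||{\bf u}|$.
Now $F(t_1)\ge0$, while $F(0)\le\log\|\psi_0+\epsilon\|$ by Jensen's
inequality. Letting $\epsilon\to0$ proves (\ref{TRIAL}).

To choose $\bar h$, take the flow of Section 3 with $R+2$ in place of $R$.
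This changes ${\cal S}$ by $O(R)$, since $\beff$ and $y\beff'$ are bounded.
Replace $h$ by $h_X=x+\chi\cdot(h-x)$. By (\ref{DECAY}) and (\ref{DECAY2}),
the new density $\rho_X$ is nonnegative and satisfies
$\Var(\rho_X)\le Cw(t)$. The action changes by $O(R^4/X^2)$, because $L$
vanishes to second order at $\rho=1$, $v=0$.

Extend $h_X$ oddly in $x$ and evenly in $t$. Convolve it in $x$ with a fixed
smooth even probability density $\zeta$, supported in $[-1,1]$ and with
$\int\zeta'^2/\zeta<\infty$. Then convolve it in $t$ with a narrow even
mollifier, and call the result $\bar h$. As $a(t)>R+1$ near $T$, we have
$\bar\rho(x,T)=0$ for $|x|\le R$. The function $L$ is convex in
$(\rho,\rho v)$, so the convolutions do not increase the action.

Consider finally the gradient term. Let $z$ be the convolution of $\zeta$
with the indicator of a set having $l$ boundary points. By the
Cauchy--Schwarz inequality $z'^2/z\le\int\zeta'^2/\zeta$, and $z'$ vanishes
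outside a set of length $2l$. The functional $\int z'^2/z$ is convex and
homogeneous. Decomposing $\rho_X$ into its level sets, we obtain
\[
\iint\frac{\bar\rho_x^2}{\bar\rho}\,\dd x\,\dd t
\le C\int\Var(\rho_X)\,\dd t\le CR .
\]
The action on the half plane is twice that on the quadrant, so (\ref{TRIAL})
gives the theorem. \hfill$\Box$

\subsection{Upper Bound}

Here we use the exponential weights of Davies \cite{DAV}, together with a
one dimensional Weyl estimate. Define
\begin{equation}
\Pi(V)=\frac{(\pi^2+2V)_+^{3/2}-\pi^3}{3\pi}.
\end{equation}
Consider $-\frac12\partial_x^2-V(x)$ on $(0,n)$, with a Dirichlet condition
at $0$ and a Neumann condition at $n$. Let $\Lambda(V)$ be ${\cal E}$ minus
the sum of its $n$ lowest eigenvalues.

\head{Lemma}
Let $V$ be absolutely continuous and vanish for $x\ge X$, and put
$B=\Var(V)$. Then
\begin{equation}
\Lambda(V)\le\int\Pi(V)\,\dd x+\frac CX+CB\log(X+B)+\epsilon_n(V),
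\end{equation}
where $|\epsilon_n(V)|\le\pi^2/2$, and $\epsilon_n(V)\to0$ as $n\to\infty$
for fixed $V$ and $X$.

\prf
Let ${\cal N}_V(\lambda)$ count the eigenvalues up to $\lambda$. For $V=0$
exactly $n$ eigenvalues lie below $\pi^2/2$. Since $|V|\le B$,
\begin{equation}
\Lambda(V)\le\int_{-B}^{\pi^2/2}({\cal N}_V-{\cal N}_0)\,\dd\lambda .
\end{equation}
Put $\eta=X^{-4}$ and $p(x)=\sqrt{2\max(\lambda+V,\eta)}$. Let $z$ be a
nonzero solution of $z''=-2(\lambda+V)z$ with $z(0)=0$. Its Pr\"ufer angle,
defined by $\tan\vartheta=pz/z'$ and $\vartheta(0)=0$, satisfies
\begin{equation}
\vartheta'=p\cos^2\vartheta+\frac{2(\lambda+V)}p\sin^2\vartheta
+\frac{p'}{2p}\sin2\vartheta\le p+\frac{|p'|}{2p}.
\label{PRUFER}
\end{equation}
Sturm's theorem gives ${\cal N}_V=\lfloor\vartheta(n)/\pi+\frac12\rfloor$.
Set $\xi(\lambda)=(\vartheta(X)-X\sqrt{2\lambda_+})/\pi$, which does not
depend on $n$.

For $\lambda\ge\eta$ we have $\vartheta(n)=n\sqrt{2\lambda}+\pi\xi$. So
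${\cal N}_V-{\cal N}_0$ equals $\xi$ plus a difference of two fractional
parts. Let $\epsilon_n(V)$ be the integral of this difference over
$[\eta,\pi^2/2]$. By the Riemann--Lebesgue lemma both fractional parts become
equidistributed, and hence $\epsilon_n(V)\to0$. For $\lambda<\eta$, Neumann
bracketing at $X$ gives ${\cal N}_V-{\cal N}_0\le\xi+2$.

By (\ref{PRUFER}),
\[
\pi\xi\le\int\Big(\sqrt{2(\lambda+V)_+}-\sqrt{2\lambda_+}\Big)\dd x
+X\sqrt{2\eta}+\frac14\int_{\lambda+V>\eta}\frac{|V'|}{\lambda+V}\,\dd x .
\]
We integrate over $\lambda$. The first term gives $\pi\int\Pi(V)\,\dd x$, the
second at most $C(1+B)/X$, and the third at most
$\frac14B\log((\pi^2/2+B)/\eta)$. \hfill$\Box$

\head{Theorem 6}
$\log D_-\le-2{\cal S}+C(R\log X+R^4/X^2)+\epsilon_N$, where
$|\epsilon_N|\le CX$, and $\epsilon_N\to0$ as $N\to\infty$ for fixed $R,T,X$.

\prf
For $0\le x<a(t)$ and $t\ne T$ we extend $\varphi$ by
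\[
\varphi(x,t)=\varphi(a(t),t)+a'(t)(x-a(t)).
\]
On the arcs $v=a'$ and $\rho=0$. Hence (\ref{HJ}) and (c) give
\begin{equation}
\varphi_t+\tfrac12\varphi_x^2=-\tfrac{\pi^2}2+a''(t)(x-a(t))\le-\tfrac{\pi^2}2 .
\label{SUB}
\end{equation}
We then replace $\varphi$ by $\max(\varphi,-K-\pi^2t/2)$, where
$K>\sup_\Omega|\varphi|$. This changes nothing on $\Omega$, preserves the
inequality in (\ref{SUB}) almost everywhere, and makes $\chi\varphi$ bounded
below. We still have $\varphi(x,0)=0$, because $a'(0)=0$ whenever $a(0)>0$.
The extended function is continuous for $t\ne T$, and it is locally Lipschitz
away from finitely many times.

Define
\[
V=\begin{cases}\frac{\pi^2}2(\rho^2-1), & d\le X/2,\\[1mm]
(\chi\varphi)_t+\frac12(\chi\varphi)_x^2, & d\ge X/2 .\end{cases}
\]
Then $(\chi\varphi)_t+\frac12(\chi\varphi)_x^2\le V$ almost everywhere. For
$t\ne T$ the function $V$ is absolutely continuous in $x$. By {\em Theorem 3}
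and (\ref{DECAY2}), its variation on $d\ge X/2$ is $O(R^2/X^2)$. It vanishes
for $|t-T|\ge X$, so altogether $\Var(V)\le Cw(t)$.

Let $H=-\frac12\sum_j\partial_j^2$ act on antisymmetric functions of $n$
variables in $(0,n)$, with the boundary conditions of the {\em Lemma}. Its
ground state is $\Delta_-$, with energy ${\cal E}$. Put
\[
\psi_t=\Delta_-\quad(t>T),\qquad
\psi_t=\ee^{-(T-t)(H-{\cal E})}\ind\Delta_-\quad(t<T).
\]
Let $\Phi=\sum_j(\chi\varphi)(x_j,t)$ and $\Psi_t=\ee^{-\Phi}\psi_t$. Then
$\|\Psi_0\|^2=D_-$ and $\|\Psi_{t_1}\|=1$. For almost every $t$, in the sense
of quadratic forms,
\[
\frac12\frac{\dd}{\dd t}\|\Psi\|^2
=\Big(\Psi,\big(H-{\cal E}-\Phi_t-\tfrac12|\nabla\Phi|^2\big)\Psi\Big)
\ge-\Lambda(V(\cdot,t))\,\|\Psi\|^2 .
\]
The weight $\ee^{-\Phi}$ is bounded, and it is continuous at $t=T$ on the set
where $\ind=1$. Dominated convergence and Fatou's lemma therefore give
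\[
\lim_{t\uparrow T}\|\Psi_t\|=\|\ee^{-\Phi(\cdot,T)}\ind\Delta_-\|
\le\liminf_{t\downarrow T}\|\Psi_t\| .
\]
We integrate the differential inequality on both sides of $T$ and insert the
{\em Lemma}. Only times with $|t-T|\le X$ contribute, and
$\int w\log(X+w)\,\dd t\le CR\log X$. Thus
\begin{equation}
\log D_-\le2\iint\Pi(V)\,\dd x\,\dd t+CR\log X+\epsilon_N ,
\end{equation}
where $\epsilon_N=2\int\epsilon_n(V(\cdot,t))\,\dd t$ has the stated
properties by bounded convergence.

It remains to evaluate the double integral. For $d\le X/2$ we have
$\Pi(V)=\frac{\pi^2}3(\rho^3-1)$, and (\ref{HJ}) shows that
\begin{equation}
\Pi(V)=\rho\,(\chi\varphi)_t+\rho v\,(\chi\varphi)_x-L .
\label{DUAL}
\end{equation}
For $d\ge X/2$ the same relation holds with an error $O(R^4/d^4)$, since
$\Pi(V)=V+O(V^2)$. By Stokes' theorem, the first two terms on the right of
(\ref{DUAL}) integrate to $-\int_{\partial\Omega}\chi\varphi\,\dd h$. This
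vanishes, because $\varphi=0$ on $t=0$, $h=0$ on $x=a(t)$, and the variation
of $h$ on the small arcs around $(R,T)$ tends to $0$. Hence
$\iint\Pi(V)=-{\cal S}+O(R^4/X^2)$. \hfill$\Box$

\subsection{Proof of Theorem 1}

By {\em Theorem 2}, each of the four quantities $E$ satisfies
\begin{equation}
\log D-\log D_-\le\log E\le\log D_- .
\end{equation}
{\em Theorem 4} gives $2{\cal S}=\pi^2s^2\beff(y)/16$. {\em Theorems 5} and
{\em 6} then give
\begin{equation}
\left|\log E+\frac{\pi^2s^2}{16}\beff(y)\right|
\le C\Big(R\log X+\frac{R^4}{X^2}\Big)+|\epsilon_N| .
\end{equation}
Taking $X=R^2$ and letting $N\to\infty$, we obtain (\ref{MAIN}). Taking
$X=\min(R^{4/3},n-2)$ and using $|\epsilon_N|\le CX$, we obtain
(\ref{FINITE}). \hfill$\Box$

\section{Conclusion}

For even $N$ and constant initial weight, we have determined the large gap
probability along Dyson's transition to the unitary symmetry. One elementary
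function $\beff$ governs the orthogonal and symplectic initial conditions,
the special orthogonal one at its point of symmetry, and the gap at two times
in equilibrium. Its two branches correspond to two kinds of flow. For
$s<\sqrt2\,\pi T$ the hole opens at a positive time. For $s>\sqrt2\,\pi T$
part of it is present from the start, and this branch produces the term
$s^{4/3}$ in (\ref{FIXED}).

Our estimates do not identify the term linear in $s$, and they do not resolve
the fine structure of the transition near $y=1$. We have also not treated odd
$N$, nonconstant weights, or the precise rate for arcs of macroscopic length.

\begin{thebibliography}{99}
\bibitem{DYB} F.J. Dyson, J. Math. Phys. {\bf 3} (1962) 1191.
\bibitem{NF} T. Nagao and P.J. Forrester, Dynamical correlations for circular
ensembles of random matrices, Nucl. Phys. B {\bf 660} (2003) 557.
\bibitem{DYC} F.J. Dyson, J. Math. Phys. {\bf 3} (1962) 140, 157, 166.
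\bibitem{DCM} J. des Cloizeaux and M.L. Mehta, J. Math. Phys. {\bf 14} (1973) 1648.
\bibitem{DY76} F.J. Dyson, Commun. Math. Phys. {\bf 47} (1976) 171.
\bibitem{WID} H. Widom, Indiana Univ. Math. J. {\bf 21} (1971) 277.
\bibitem{KRA} I.V. Krasovsky, Int. Math. Res. Not. (2004) 1249.
\bibitem{EHR} T. Ehrhardt, Commun. Math. Phys. {\bf 262} (2006) 317;
{\bf 272} (2007) 683.
\bibitem{VV} B. Valk\'o and B. Vir\'ag, Ann. Probab. {\bf 38} (2010) 1263.
\bibitem{PM} A. Pandey and M.L. Mehta, Commun. Math. Phys. {\bf 87} (1983) 449.
\bibitem{MP} M.L. Mehta and A. Pandey, J. Phys. A {\bf 16} (1983) 2655.
\bibitem{PS} A. Pandey and P. Shukla, J. Phys. A {\bf 24} (1991) 3907.
\bibitem{UMP} Universality of the Mehta--Pandey ensembles, arXiv:2612.06497.
\bibitem{CAM} C. Campbell, Counting fluctuations in the GOE--GUE crossover,
arXiv:2611.29135.
\bibitem{MPS} M.L. Mehta and A. Pandey, J. Phys. A {\bf 16} (1983) L601.
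\bibitem{TW} C.A. Tracy and H. Widom, Commun. Math. Phys. {\bf 252} (2004) 7.
\bibitem{AVM} M. Adler and P. van Moerbeke, Ann. Probab. {\bf 33} (2005) 1326.
\bibitem{MAT} A. Matytsin, Nucl. Phys. B {\bf 411} (1994) 805.
\bibitem{GZ} A. Guionnet and O. Zeitouni, J. Funct. Anal. {\bf 188} (2002) 461.
\bibitem{GUI} A. Guionnet, Commun. Math. Phys. {\bf 244} (2004) 527.
\bibitem{ABA} A.G. Abanov, Hydrodynamics of correlated systems. Emptiness
formation probability and random matrices, arXiv:cond-mat/0504307.
\bibitem{KO} R. Kenyon and A. Okounkov, Acta Math. {\bf 199} (2007) 263.
\bibitem{PGA} J.S. Pallister, D.M. Gangardt and A.G. Abanov, J. Phys. A
{\bf 55} (2022) 304001.
\bibitem{MEHTA} M.L. Mehta, {\it Random Matrices}, 3rd edition (Elsevier, 2004).
\bibitem{DEB} N.G. de Bruijn, J. Indian Math. Soc. {\bf 19} (1955) 133.
\bibitem{KM} S. Karlin and J. McGregor, Pacific J. Math. {\bf 9} (1959) 1141.
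\bibitem{VDD} L. van den Dries, {\it Tame Topology and O-minimal Structures}
(Cambridge University Press, 1998).
\bibitem{HAR} J.E. Harriman, Phys. Rev. A {\bf 24} (1981) 680.
\bibitem{LIEB} E.H. Lieb, Int. J. Quantum Chem. {\bf 24} (1983) 243.
\bibitem{DV} M.D. Donsker and S.R.S. Varadhan, Commun. Pure Appl. Math.
{\bf 28} (1975) 1.
\bibitem{DAV} E.B. Davies, Amer. J. Math. {\bf 109} (1987) 319.
\end{thebibliography}

\end{document}
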